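# A Short Regret Analysis of Fair and Risk-Averse Worker Selection via Mean-Variance Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—A mobile crowdsourcing platform has to learn which workers are reliable and stable while sharing its tasks fairly. Chen, Cai and Zhang proposed the MVFQ algorithm for this problem, and their main theorem bounds its expected mean-variance regret and fairness regret. We give a short proof of that theorem for the same algorithm under the same assumptions. The proof applies one concentration inequality, bounds both regrets of a round by one quantity, and sums that quantity once. It also removes from the fairness bound a factor equal to the number of workers selected per round. Separately, we show by a three-worker example that the companion claim for preference feedback is false as stated.**

***Index Terms*—Mobile crowdsourcing, mean-variance bandit, utility-based fairness, regret analysis, bounded differences.**

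## I. Introduction

A mobile crowdsourcing platform repeatedly hands tasks to $L$ out of $K$ workers whose quality it learns only by employing them. Treating workers as arms turns this into a combinatorial multi-armed bandit problem. Average performance is not the platform's only concern. Erratic workers are risky, which motivates the mean-variance criterion studied by Sani, Lazaric and Munos [1]. Workers of similar quality should also receive similar amounts of work, which motivates the proportional fairness criterion of Wang, Bai, Sun and Joachims [2] and its combinatorial version [3].

Chen, Cai and Zhang [4] combine the two criteria. Their main theorem [4, Theorem II.6] concerns the algorithm MVFQ, which observes numerical rewards. It states that over $T$ rounds the expected mean-variance regret and the expected fairness regret are, respectively,

$$O\left(\rho\sqrt{LKT\log T}\right)\quad\text{and}\quad O\left(\frac{\rho ML}{\lambda}\sqrt{LKT\log T}\right). \tag{1}$$

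Here $\rho$ is the risk tolerance, and $M$ and $\lambda$ are a Lipschitz constant and a lower bound for the utility function.

The only earlier proof of (1) that we know is the one in [4], which follows the pattern of [2]. Firstly, it concentrates two empirical moments separately and propagates their errors through the variance formula. Next, it constructs a martingale to compare selection probabilities with actual selections. Finally, it compares two fair policies by a long expansion over a common denominator. These steps cost accuracy as well as space. The expansion loses a factor $L$. The martingale leaves a term of order $L\sqrt T\log T$ in [4, (31) and (34)], which exceeds the dependence on $T$ claimed in (1).

**Main Contributions.** We prove (1), without the leading factor $L$ in the fairness bound, and dispense with all three steps.

- We treat the empirical mean-variance as a single statistic that no one reward can move by much. One use of McDiarmid's inequality [5] is then the only tail bound in the proof, whereas [4] needs three.
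- We bound both regrets by the same confidence width and sum it directly in expectation. The martingale lemma and its error term disappear.
- We rescale the optimal fair policy so that it has the same denominator as the deployed one. The fairness estimate becomes a triangle inequality.

The individual tools are known, and our contribution is the shorter argument built from them. We keep the optimism step of [2], [4]. Exchanging a selection probability for an indicator inside an expectation is called triggering-probability equivalence by Liu et al. [6]. Sharma, Jain and Dhamal [7] use the resulting counting bound for fairness regret in a different feedback model. Concentrating a sample variance through its pairwise form is standard; see Maurer and Pontil [8]. The rescaling is the argument behind the Massera–Schäffer inequality [9]. Of these tools only McDiarmid's inequality is used without proof, and no lemma of [4] is used.

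We also examine the variant for preference feedback [4, Theorem III.1] and show that both of its regrets can be linear. The proof of (1) is independent of that example.

## II. Regret Bounds with Quantitative Feedback

This section recalls the model and algorithm of [4] and states the regret bounds with explicit constants.

### A. Problem Formulation

In each round $t\in[T]$ the platform selects a set $S_t$ of $L\le K$ workers and observes their rewards. The rewards of worker $i$ are independent draws from an unknown distribution on $[0,1]$ with mean $\mu_i$ and variance $\sigma_i^2$. For a given $\rho>0$, the worker's *mean-variance* is

$$w_i=\rho\mu_i-\sigma_i^2\in[-1/4,\rho].$$

Fairness is specified by a utility function $f$ with the following properties.

**Assumption II.1.** (i) $f\ge\lambda$ for some $\lambda>0$. (ii) If $L>1$, then $f(x)/f(y)\le (K-1)/(L-1)$ for all $x,y$.

**Assumption II.2.** $|f(x)-f(y)|\le M|x-y|$ for all $x,y$.

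For $\boldsymbol x\in\mathbb R^K$ define the vector $\boldsymbol\pi(\boldsymbol x)$ by

$$\pi_i(\boldsymbol x)=\frac{Lf(x_i)}{\sum_{j=1}^K f(x_j)}.$$

Its entries sum to $L$, and Assumption II.1 keeps them in $[0,1]$. The *optimal fair policy* is $\boldsymbol p^*=\boldsymbol\pi(\boldsymbol w)$. Let $p_{i,t}$ be the probability that $i\in S_t$ given the history before round $t$. The *mean-variance regret* and *fairness regret* are

$$\mathrm{MR}_T=\sum_{t=1}^T\max\{\langle \boldsymbol p^*-\boldsymbol p_t,\boldsymbol w\rangle,0\},\qquad \mathrm{FR}_T=\sum_{t=1}^T\|\boldsymbol p^*-\boldsymbol p_t\|_1. \tag{2}$$

### B. Algorithm Description

Algorithm 1 is MVFQ with its prescribed confidence level $\delta=1/(LT)$. We write

$$t_0=\lceil K/L\rceil,\qquad \ell=\log(8KLT^2),\qquad \beta=(\rho+3)\sqrt{\ell/2}.$$

Let $n_{i,t}$ be the number of rewards observed from worker $i$ by the end of round $t$. Let $\hat w_{i,t}$ be $\rho$ times their empirical mean minus their empirical variance, both computed with divisor $n_{i,t}$.

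> **Algorithm 1** MVFQ [4]
>
> **Init:** Observe every worker during the first $t_0$ rounds, and take $\boldsymbol p_{t_0+1}$ uniform.
>
> **For** $t=t_0+1,\dots,T$:
>
> 1. Draw $S_t$ with marginals $\boldsymbol p_t$ by dependent rounding [10], and observe the rewards.
> 2. Form the box $\mathcal C_t=\{\boldsymbol x: |x_i-\hat w_{i,t}|\le\beta/\sqrt{n_{i,t}}\text{ for all }i\}$.
> 3. Choose $\tilde{\boldsymbol w}_t\in\arg\max_{\boldsymbol x\in\mathcal C_t}\langle\boldsymbol\pi(\boldsymbol x),\boldsymbol x\rangle$.
> 4. Set $\boldsymbol p_{t+1}=\boldsymbol\pi(\tilde{\boldsymbol w}_t)$.

We read the uniform initial entries, printed as $1/K$ in [4], as $L/K$ so that they sum to $L$. The proof does not depend on this choice.

**Theorem II.3.** *Under Assumptions II.1 and II.2, for all $\rho>0$, $1\le L\le K$ and $T\ge1$, MVFQ satisfies*

$$\mathbb E[\mathrm{MR}_T]\le 4\beta\sqrt{LKT}+(4\rho+1)K,$$

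$$\mathbb E[\mathrm{FR}_T]\le \frac{8M}{\lambda}\,\beta\sqrt{LKT}+8K.$$

The proof is in Appendix A. For $T\ge\max\{K,2\}$ we have $\ell\le7\log T$, so $\beta\le2(\rho+3)\sqrt{\log T}$. Theorem II.3 therefore gives both bounds in (1), the second improved by a factor $L$. As in [4], the mean-variance bound does not involve $M$ or $\lambda$.

**Remark II.4.** We read (1) with the conventions of [4, (31) and (34)], where $\rho+3$ is written as $O(\rho)$ and the initialization cost, which does not depend on $T$, is suppressed. A bound valid for all parameters cannot omit them. Take $K=2$, $L=1$ and $f$ constant. Let one worker always return $1/2$ and the other return a fair coin flip. The initial round spent on the second worker adds $1/8$ to $\mathrm{MR}_T$ and $1$ to $\mathrm{FR}_T$, however small $\rho$ and $M$ are.

## III. A Counterexample with Preference Feedback

This section explains why Theorem II.3 has no counterpart for MVFP, the second algorithm of [4].

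### A. Problem Formulation

Worker $i$ now has a strength $\theta_i\in(0,1]$, and the platform sees only a partial ranking of $S_t$ drawn from the multinomial-logit model. The *Borda score* and *Borda mean-variance* of the worker are

$$b_i=\frac1{K-1}\sum_{j\ne i}\frac{\theta_i}{\theta_i+\theta_j},\qquad w_i^b=\rho b_i-\sigma_i^{2,b}.$$

The regrets $\mathrm{BMR}_T$ and $\mathrm{BFR}_T$ are given by (2) with $\boldsymbol w^b$ and $\boldsymbol p^{*,b}=\boldsymbol\pi(\boldsymbol w^b)$ in place of $\boldsymbol w$ and $\boldsymbol p^*$.

In [4], $\sigma_i^{2,b}$ is called the variance of the Borda score. Since $b_i$ is a constant, this admits several readings. We assume only that $|\sigma_i^{2,b}|\le2$ in our instance. This covers the variance of any $[0,1]$-valued variable, as well as the quantity used in the proof of [4, Lemma A.4].

### B. Algorithm Description

MVFP starts from the uniform policy. Let $\hat q_{ij,t}\in[0,1]$ be the fraction of recorded comparisons between $i$ and $j$ won by $i$, or $1/2$ if there are none. In round $t$ the algorithm computes

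$$\tilde b_{i,t}=\frac{\mathbb 1_{\{i\in S_t\}}}{(K-1)p_{i,t}}\sum_{j\in S_t\setminus\{i\}}\frac{\hat q_{ij,t}}{p_{j,t}}. \tag{3}$$

It then proceeds as in Algorithm 1 with a different box. The $i$th interval is centered at the empirical mean-variance of $\tilde b_{i,1},\dots,\tilde b_{i,t}$. Its radius is $\alpha(\rho+3)\sqrt{2\log(4LT)/t}$, where $\alpha$ is an input.

Theorem III.1 of [4] asserts that both expected regrets are $O(\sqrt{T\log T})$ when the other parameters are fixed and $\alpha$ is large enough. However, the weights in (3) treat the selections of $i$ and $j$ as independent, although $|S_t|$ is fixed. The resulting bias need not vanish with time.

**Theorem III.1.** *There is an instance with $K=3$, $L=2$ and a nondecreasing $f$ satisfying Assumptions II.1 and II.2 on which, for every fixed $\alpha>0$, MVFP has $\mathbb E[\mathrm{BMR}_T]=\Omega(T)$ and $\mathbb E[\mathrm{BFR}_T]=\Omega(T)$.*

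The proof is in Appendix B. The theorem concerns the estimator (3) and does not rule out other algorithms for preference feedback.

## IV. Conclusion

Both regret bounds for MVFQ follow from one bounded-differences estimate, two elementary inequalities for a single round, and one sum. The argument attains the stated $\sqrt{T\log T}$ rate and saves a factor $L$ in the fairness regret. Under preference feedback, MVFP must be modified before a sublinear guarantee can hold.

## Appendix

### A. Proof of Theorem II.3

We use McDiarmid's inequality [5] in the following form. If $W$ is a function of $n$ independent variables, and changing any one of them changes $W$ by at most $c$, then for every $\ell>0$,

$$\mathbb P\left(|W-\mathbb EW|>c\sqrt{n\ell/2}\right)\le2e^{-\ell}.$$

*Proof.* **Part 1: The Box Contains $\boldsymbol w$**

Draw each worker's successive rewards in advance. The empirical mean-variance of the first $n$ rewards $X_1,\dots,X_n$ of worker $i$ is

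$$W=\frac\rho n\sum_{a}X_a-\frac1{n^2}\sum_{a<b}(X_a-X_b)^2.$$

Its mean is $w_i+\sigma_i^2/n$, and changing one reward moves it by at most $(\rho+1)/n$. Hence, with probability at least $1-2e^{-\ell}$,

$$|W-w_i|\le(\rho+1)\sqrt{\frac{\ell}{2n}}+\frac1{4n}\le\frac\beta{\sqrt n}.$$

Let $G$ be the event that this holds for all $i\in[K]$ and $n\in[T]$. Then $\mathbb P(G^c)\le2KTe^{-\ell}\le1/T$, and on $G$ every box $\mathcal C_t$ contains $\boldsymbol w$.

**Part 2: Both Regrets in One Round**

For $t_0<t<T$ put $D_t=2\beta\sum_i p_{i,t+1}/\sqrt{n_{i,t}}$. Suppose $G$ holds, and write $\boldsymbol x=\tilde{\boldsymbol w}_t$ and $\boldsymbol p=\boldsymbol p_{t+1}=\boldsymbol\pi(\boldsymbol x)$. Both $\boldsymbol x$ and $\boldsymbol w$ lie in $\mathcal C_t$, so $\sum_ip_i|x_i-w_i|\le D_t$. The choice of $\boldsymbol x$ gives $\langle\boldsymbol p^*,\boldsymbol w\rangle\le\langle\boldsymbol p,\boldsymbol x\rangle$, and therefore

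$$\langle\boldsymbol p^*-\boldsymbol p,\boldsymbol w\rangle\le\langle\boldsymbol p,\boldsymbol x-\boldsymbol w\rangle\le D_t. \tag{4}$$

Next let $q_i=p_if(w_i)/f(x_i)=Lf(w_i)/\sum_jf(x_j)$. The vector $\boldsymbol q$ is a multiple of $\boldsymbol p^*$, and both $\boldsymbol p^*$ and $\boldsymbol p$ sum to $L$. Thus $\|\boldsymbol p^*-\boldsymbol q\|_1=|L-\sum_iq_i|\le\|\boldsymbol p-\boldsymbol q\|_1$, and

$$\|\boldsymbol p^*-\boldsymbol p\|_1\le2\|\boldsymbol p-\boldsymbol q\|_1=2\sum_ip_i\frac{|f(x_i)-f(w_i)|}{f(x_i)}\le\frac{2M}\lambda D_t. \tag{5}$$

**Part 3: Summing over the Rounds**

The history through round $t$ determines $n_{i,t}$, and given that history, $i\in S_{t+1}$ with probability $p_{i,t+1}$. Each selection raises the worker's count by one. So, without conditioning on $G$,

$$\mathbb E\sum_{t_0<t<T}D_t=2\beta\,\mathbb E\sum_i\sum_{t_0<t<T}\frac{\mathbb 1_{\{i\in S_{t+1}\}}}{\sqrt{n_{i,t}}}\le4\beta\,\mathbb E\sum_i\sqrt{n_{i,T}}\le4\beta\sqrt{LKT}. \tag{6}$$

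The first inequality is $\sum_{n\le N}n^{-1/2}\le2\sqrt N$. The second is Cauchy–Schwarz with $\sum_in_{i,T}\le LT$. Since $D_t\ge0$, the rounds covered by (4) and (5) contribute at most the leading terms of the theorem.

The remaining rounds are the first $t_0+1$, and all rounds if $G$ fails. Their expected number is at most $t_0+2\le4K/L$. Any round adds at most $(\rho+\frac14)L$ to $\mathrm{MR}_T$ and $2L$ to $\mathrm{FR}_T$. These rounds therefore contribute at most $(4\rho+1)K$ and $8K$, respectively. □

### B. Proof of Theorem III.1

*Proof.* **Part 1: The Instance**

Take $K=3$, $L=2$, $\rho=100$ and $\boldsymbol\theta=(1,\frac1{99},\frac1{99})$, so that $\boldsymbol b=(0.99,0.255,0.255)$. Let $f$ equal $1$ on $(-\infty,95]$, equal $1.1$ on $[96,\infty)$, and be linear in between. Both assumptions hold, and every selection probability lies in $[\frac58,\frac{22}{31}]$.

By (3), $0\le\tilde b_{i,t}\le1.28$. In particular, the quantity $\mathbb E[\tilde b_{i,t}^2]-b_i^2$ used as the variance in [4, Lemma A.4] lies in $[-2,2]$, as claimed in Section III-A. For any values $\sigma_i^{2,b}\in[-2,2]$, even ones depending on the round,

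$$w_1^b\ge97,\qquad w_2^b,w_3^b\in[23.5,27.5],\qquad \boldsymbol p^{*,b}=\left(\tfrac{22}{31},\tfrac{20}{31},\tfrac{20}{31}\right).$$

**Part 2: The Regret Lower Bounds**

When worker 1 is selected, the sum in (3) has a single term, which is at most $8/5$. Hence $\tilde b_{1,t}\le0.8\cdot\mathbb 1_{\{1\in S_t\}}/p_{1,t}$, and $\mathbb E[\tilde b_{1,t}]\le0.8<b_1$ for every $t$. This contradicts the unbiasedness asserted in [4, Lemma A.3].

By Markov's inequality, with probability at least $1/9$ the average of $\tilde b_{1,1},\dots,\tilde b_{1,t}$ is at most $0.9$. On this event, worker 1's interval has center at most $90$. For large $T$ and all $t\ge T/2$ its radius is at most $5$, so $f=1$ throughout the interval. Consequently $p_{1,t+1}\le2/3$, and

$$\|\boldsymbol p^{*,b}-\boldsymbol p_{t+1}\|_1\ge p_1^{*,b}-p_{1,t+1}\ge\tfrac4{93}.$$

The entries of $\boldsymbol p^{*,b}-\boldsymbol p_{t+1}$ sum to zero and have absolute value below $0.1$. On the same event, therefore,

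$$\langle\boldsymbol p^{*,b}-\boldsymbol p_{t+1},\boldsymbol w^b\rangle=\sum_i(p_i^{*,b}-p_{i,t+1})(w_i^b-25.5)\ge\tfrac4{93}\cdot71.5-0.4>2.$$

Summing over the $\lfloor T/2\rfloor$ integers $t$ with $T/2\le t<T$ gives, for all large $T$,

$$\mathbb E[\mathrm{BMR}_T]\ge\tfrac29\lfloor T/2\rfloor,\qquad \mathbb E[\mathrm{BFR}_T]\ge\tfrac4{837}\lfloor T/2\rfloor.\qquad\square$$
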